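# Word-of-mouth learning with reporting bias

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many reports people must hear for word-of-mouth learning to survive the fact that some experiences are talked about more than others. We use the two-state version of the model of Banerjee and Fudenberg (2004). Each new agent hears the choices and payoffs of $N$ users, who are sampled with known, payoff-dependent weights. Let $R$ be the ratio of the largest weight to the smallest. If $N\ge\max\{2,R\}$ and payoffs are minimally informative, the population converges to the better choice from every initial position. If $N<R$ and one choice is strictly favored ex ante, there are payoff distributions, with unbounded likelihood ratios, under which nearly everyone ends up with that choice in both states, from any uninformative start. The positive result rests on a comparison of experiments: for two states, $N$ weighted observations Blackwell-dominate one unweighted observation, whatever the underlying distributions, if and only if $N\ge R$.

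*JEL classification:* C44; C72; D83

*Keywords:* Social learning; Word-of-mouth; Reporting bias; Comparison of experiments

## 1. Introduction

This paper studies rational word-of-mouth learning when the chance of hearing from a person depends on how her choice turned out.

Suppose that you need a mechanic, and your town has two. You hear a few stories about them before you decide. You know that the stories are not representative, because people who feel cheated talk more than people whose cars were fixed. So you are unsure what to make of a name that keeps coming up. That mechanic may have many customers, which is good news, or angry ones, which is not. You make the best inference you can, and in time your own story reaches someone else. Does the town end up with the better mechanic? How many stories does each person need to hear?

Banerjee and Fudenberg (2004), henceforth BF, show that two stories are enough when sampling is proportional, there are two states of the world, and signals are minimally informative. Their argument starts from imitation. A newcomer who copies a randomly drawn user obtains the population's average payoff, so the average cannot fall. They observe that this argument is lost when dissatisfied users are oversampled. Average payoffs may then decline, a possibility that they call social forgetting.

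Knowing the bias does not restore imitation. If users of $b$ are $R>1$ times as likely to be heard as users of $a$, and a share $x$ uses $a$, then a report concerns $a$ with probability $h=x/(x+R(1-x))$. Any fixed rule based on $N$ reports chooses $a$ with a probability that is a polynomial in $h$. But $x=Rh/(1+(R-1)h)$ is not a polynomial. No finite sample therefore lets an agent reproduce a proportional draw at all values of $x$.

We show that she can nevertheless do as well as if she had one. Let $R$ be the ratio of the highest propensity to report to the lowest. Our first result is that, with two states, $N$ biased reports are at least as informative as one unbiased report whenever $N\ge R$. No assumption on the distribution of payoffs is needed, and the constant cannot be improved.

Our second result is that $N\ge\max\{2,R\}$, together with minimal informativeness, gives global convergence to efficiency. Average payoffs rise in every period along the way.

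Our third result is a converse. For every reporting rule with $R>N$, there are payoff distributions under which the ex-ante favorite takes over almost the whole market even when it is worse. This happens although payoffs can be arbitrarily informative.

BF cite the marketing maxim that a satisfied customer tells three people and a dissatisfied one tells ten (McKenna, 1991). Read as sampling weights, these numbers give $R=10/3$. In our model, four reports then guarantee efficient learning and three do not.

## 2. The model

There are two choices, $a$ and $b$, and two states, $i=1,2$. State 1 has prior probability $q\in(0,1)$. In state $i$, the payoffs of users of choice $c$ are independent draws from a distribution $F_{c,i}$ with finite mean $v_{c,i}$. Choice $a$ is better in state 1 and choice $b$ in state 2. The prior-weighted costs of the two mistakes are
$$\alpha=q\,(v_{a,1}-v_{b,1})>0,\qquad \beta=(1-q)(v_{b,2}-v_{a,2})>0 .$$
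No payoff reveals the state: $F_{c,1}$ and $F_{c,2}$ are mutually absolutely continuous, with likelihood ratio $\ell_c=dF_{c,1}/dF_{c,2}$.

There is a unit mass of agents. In each period a representative fraction $\gamma\in(0,1]$ is replaced by newcomers, who choose once. Let $x_i(t)$ be the share using $a$ at date $t$ in state $i$, and write $\mathbf x=(x_1,x_2)$. The vector $\mathbf x(0)$ is common knowledge, which is BF's case of payoff-determined initial popularity. The *efficient point* is $(1,0)$.

A *report* is a pair $(c,s)$ consisting of a user's choice and payoff. In state $i$, the report of a randomly drawn user has distribution $P_i$, which equals $x_iF_{a,i}$ on reports about $a$ and $(1-x_i)F_{b,i}$ on reports about $b$.

**Definition.** A *reporting rule* is a measurable function $w$, bounded above and bounded away from zero. Its *bias* is $R=\sup w/\inf w$. The *$w$-weighting* of a probability measure $P$ is the probability measure $wP/\int w\,dP$.

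We take $w>0$ to be a function of the payoff. Each newcomer sees $N$ independent reports drawn from $Q_i$, the $w$-weighting of $P_i$. Thus $R=1$ is proportional sampling. Newcomers know the model and the date, and maximize expected payoff. Ties may be broken in any way unless we say otherwise. If $\Phi_i(t)$ is the fraction of newcomers who choose $a$ in state $i$, then
$$x_i(t+1)=(1-\gamma)x_i(t)+\gamma\Phi_i(t).\tag{2.1}$$

Relative to full information, the expected losses of the population and of a newcomer are
$$L(\mathbf x)=\alpha(1-x_1)+\beta x_2,\qquad B(\mathbf x)=\int\min\{\alpha\,dQ_1^N,\ \beta\,dQ_2^N\},$$
where $Q_i^N$ is the product measure. Hence
$$L(\mathbf x(t+1))=(1-\gamma)L(\mathbf x(t))+\gamma B(\mathbf x(t)).\tag{2.2}$$

**Definition.** Payoffs are *minimally informative* if each of the events $\ell_a<\beta/\alpha$ and $\ell_b>\beta/\alpha$ has positive probability.

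In words, each choice sometimes yields a payoff that would lead someone holding the prior to prefer the other. A constant likelihood ratio equals 1, so the condition implies that at least one of $\ell_a,\ell_b$ is not almost surely constant.

We write $\|\cdot\|$ for total variation distance. For any probability measures $P_1,P_2$ with $w$-weightings $Q_1,Q_2$,
$$\|Q_1^N-Q_2^N\|\le N\|Q_1-Q_2\|\le 2RN\|P_1-P_2\|.\tag{2.3}$$
The second inequality follows from the identity $W_1(Q_1-Q_2)=w(P_1-P_2)+(W_2-W_1)Q_2$, where $W_i=\int w\,dP_i$. In particular, $B$ is continuous in $\mathbf x$.

## 3. Moderate bias

This section treats the case $R\le N$. In Sections 3.1 and 3.2 the space of observations is an arbitrary measurable space, and $w$ is a reporting rule on it.

### 3.1. Some preliminaries

A *test* is a measurable function with values in $[0,1]$. A *cutoff test* for a random variable $X$ equals 1 on $\{X>k\}$, equals 0 on $\{X<k\}$, and is constant on $\{X=k\}$, for some real $k$.

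**Definition.** For integrable $X$ and $u\in[0,1]$, let
$$\kappa_u(X)=\max\{\operatorname{Cov}(\psi,X):\ \psi\text{ is a test with mean }u\}.$$

The numbers $\kappa_u(X)$ measure dispersion. Comparing them for all $u$ amounts to comparing centered variables in the convex order (Shaked and Shanthikumar, 2007). The next lemma is standard.

**Lemma 1.** (a) *For $u\in(0,1)$, a cutoff test with mean $u$ exists, and every such test attains $\kappa_u(X)$. If its cutoff is $k$, then*
$$\kappa_u(X)=\mathbb E\big[(1-u)(X-k)^++u(k-X)^+\big].\tag{3.1}$$

(b) *Suppose $\kappa_u(V)\ge\kappa_u(V')$ for all $u$, and $Y$ is integrable and independent of $V$ and of $V'$. Then $\kappa_u(V+Y)\ge\kappa_u(V'+Y)$ for all $u$.*

**Proof.** (a) For existence, take $k$ to be a $(1-u)$-quantile. For any test $\psi$ with mean $u$, we have $\operatorname{Cov}(\psi,X)=\mathbb E[(\psi-u)(X-k)]$. This is at most the right side of (3.1), with equality if $\psi$ is a cutoff test at $k$.

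(b) Let $\psi'(V',Y)$ attain $\kappa_u(V'+Y)$, and put $u(y)=\mathbb E\,\psi'(V',y)$. Let $\psi(V,y)$ be a cutoff test for $V$ with mean $u(y)$, or the constant $u(y)$ if this is 0 or 1. Then $\psi(V,Y)$ has mean $u$, and conditioning on $Y$ gives
$$\begin{aligned}\operatorname{Cov}(\psi,V+Y)&=\mathbb E\,\kappa_{u(Y)}(V)+\operatorname{Cov}(u(Y),Y)\\&\ge\mathbb E\,\kappa_{u(Y)}(V')+\operatorname{Cov}(u(Y),Y)\ \ge\ \operatorname{Cov}(\psi',V'+Y).\qquad\square\end{aligned}$$

Say that $X$ *varies within* an event $E$ if $0<P(E)<1$ and $X$ fails to be almost surely constant on at least one of $E$ and $E^c$.

The next lemma is the main step. It says that the sum of two draws, biased in the same direction by complementary amounts, is at least as dispersed as one unbiased draw.

**Lemma 2.** *Let $X$ be integrable under $P$, let $z$ be measurable with values in $[0,1]$, and let $\lambda,\mu>0$ with $\lambda+\mu=1$. Let $P'$ and $P''$ be the weightings of $P$ by $1-\mu z$ and $1-\lambda z$. Let $X'$ and $X''$ be independent, with the distributions of $X$ under $P'$ and $P''$. Then every test $\psi$ with $P$-mean $u\in(0,1)$ satisfies*
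$$\kappa_u(X'+X'')\ge\operatorname{Cov}_P(\psi,X).$$
*The inequality is strict if $\psi=1_E$ and $X$ varies within $E$.*

**Proof.** See Appendix A. $\square$

**Lemma 3.** *Let $X$ be integrable under $P$, and let $Q$ be the $w$-weighting of $P$, with $R\le N$. Let $S_N$ be the sum of $N$ independent copies of $X$ under $Q$. Then $\kappa_u(S_N)\ge\kappa_u(X)$ for all $u$, where the right side is computed under $P$. If $N\ge2$ and $X$ varies within $E$, then $\kappa_{P(E)}(S_N)>\operatorname{Cov}_P(1_E,X)$.*

**Proof.** We use induction on $N$. If $N=1$, then $Q=P$.

For $N\ge2$, rescale $w$ to take values in $[1/N,1]$. Put $\lambda=(N-1)/N$ and $\mu=1/N$, and write $w=1-\lambda z$, so that $0\le z\le1$. In the notation of Lemma 2, $P''=Q$. Moreover, $Q$ is the weighting of $P'$ by
$$\frac{1-\lambda z}{1-\mu z}=\frac{N-(N-1)z}{N-z}\in\Big[\frac1{N-1},\,1\Big].$$
The induction hypothesis, applied to $P'$, gives $\kappa_u(S_{N-1})\ge\kappa_u(X')$ for all $u$. By Lemma 1(b), $\kappa_u(S_N)\ge\kappa_u(X'+X'')$. Both conclusions now follow from Lemma 2. $\square$

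### 3.2. The basic comparison result

To pass from dispersion to information, we join the two states by an exponential family. Weighting turns this into another exponential family with the same statistic, so Lemma 3 applies at each point of the path.

**Theorem 1.** *Let $P_1,P_2$ be probability measures with $w$-weightings $Q_1,Q_2$.*

(a) *If $R\le N$, then for all $\alpha,\beta>0$ and every event $E$,*
$$\int\min\{\alpha\,dQ_1^N,\ \beta\,dQ_2^N\}\le\alpha P_1(E^c)+\beta P_2(E).\tag{3.2}$$

(b) *The inequality is strict if, in addition, $N\ge2$, the measures $P_1,P_2$ are mutually absolutely continuous, and $dP_1/dP_2$ varies within $E$.*

(c) *For every $w$ with $R>N$, inequality (3.2) fails for some $P_1,P_2,E$ with $\alpha=\beta=1$.*

With two states, having weakly lower Bayes risk in every testing problem is equivalent to being more informative in the sense of Blackwell (1953). Part (a) therefore says that $(Q_1^N,Q_2^N)$ Blackwell-dominates $(P_1,P_2)$.

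**Proof.** We begin with (b). Let $X=\log(dP_1/dP_2)$. For $\tau\in[0,1]$, let $\Pi_\tau$ be the probability measure proportional to $e^{\tau X}P_2$, and let $\Gamma_\tau$ be its $w$-weighting. Thus $\Pi_0=P_2$ and $\Pi_1=P_1$. The product $\Gamma_\tau^N$ is proportional to $e^{\tau S}Q_2^N$, where $S$ is the sum of $X$ over the $N$ observations.

Put $u(\tau)=\Pi_\tau(E)\in(0,1)$. For a test $\varphi$ based on the $N$ observations, put $g_\varphi(\tau)=\int\varphi\,d\Gamma_\tau^N$. Since $e^{\tau X}\le1+e^X$, both functions are continuous on $[0,1]$. For $\tau\in(0,1)$, the variable $X$ is $\Pi_\tau$-integrable, and differentiation under the integral gives
$$u'(\tau)=\operatorname{Cov}_{\Pi_\tau}(1_E,X),\qquad g_\varphi'(\tau)=\operatorname{Cov}_{\Gamma_\tau^N}(\varphi,S).$$

Suppose that $\varphi$ is a cutoff test for $S$ and that $g_\varphi(\tau)=u(\tau)$ at some $\tau\in(0,1)$. By Lemmas 1(a) and 3,
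$$g'_\varphi(\tau)=\kappa_{u(\tau)}(S)>u'(\tau).$$
Thus $g_\varphi-u$ has positive derivative at each of its zeros in $(0,1)$. It therefore has at most one such zero, and is negative before it and positive after it on $(0,1)$.

Choose cutoff tests $\varphi$ and $\tilde\varphi$ with $g_\varphi(1/2)=u(1/2)$ and $g_{\tilde\varphi}(3/4)=u(3/4)$. By continuity,
$$g_\varphi(0)\le u(0),\qquad g_{\tilde\varphi}(1)\ge u(1).$$
Also $g_\varphi(3/4)>u(3/4)=g_{\tilde\varphi}(3/4)$. Cutoff tests are ordered pointwise, so $\varphi\ge\tilde\varphi$, with strict inequality on a set of positive probability. All the measures $\Gamma_\tau^N$ have the same null sets, so $g_\varphi(1)>g_{\tilde\varphi}(1)\ge u(1)$. The left side of (3.2) is therefore at most
$$\alpha(1-g_\varphi(1))+\beta g_\varphi(0)<\alpha P_1(E^c)+\beta P_2(E).$$

For (a), the case $N=1$ is immediate, since then $Q_i=P_i$. If $N\ge2$, adjoin three new points to the space, give each the weight $\inf w$, and add the first two to $E$. On these points let $\nu_1=(\frac12,\frac14,\frac14)$ and $\nu_2=(\frac14,\frac12,\frac14)$. Part (b) applies to the measures
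$$(1-2\varepsilon)P_i+\varepsilon P_{3-i}+\varepsilon\nu_i,\qquad i=1,2.$$
Now let $\varepsilon\to0$ and use (2.3).

For (c), take points $\omega,\omega'$ with $w(\omega')=Kw(\omega)$ and $K>N$. Let $P_2$ be concentrated on $\omega'$. Let $P_1$ put mass $\varepsilon$ on $\omega$ and the rest on $\omega'$. With $E=\{w=w(\omega)\}$, the right side of (3.2) is $1-\varepsilon$. The left side is
$$\Big(1-\frac{\varepsilon}{\varepsilon+K(1-\varepsilon)}\Big)^N\ge1-\frac{N\varepsilon}{K(1-\varepsilon)},$$
which is larger when $\varepsilon$ is small. $\square$

### 3.3. Efficiency

Return to the model, and let $E$ be the event that a report concerns $a$. Then (3.2) reads $B(\mathbf x)\le L(\mathbf x)$, so social forgetting cannot occur when $R\le N$. Convergence requires the strict inequality.

**Theorem 2.** *Suppose that $N\ge\max\{2,R\}$ and payoffs are minimally informative. Then the population's loss strictly decreases at every position other than the efficient point. From every initial position, $\mathbf x(t)\to(1,0)$.*

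**Proof.** By (2.2), the first claim says that $B(\mathbf x)<L(\mathbf x)$ for $\mathbf x\ne(1,0)$. There are four cases.

(i) Suppose $\mathbf x\in(0,1)^2$. Then $P_1$ and $P_2$ are mutually absolutely continuous. Their likelihood ratio is proportional to $\ell_a$ on $E$ and to $\ell_b$ on $E^c$. It therefore varies within $E$, and Theorem 1(b) applies.

(ii) Suppose $x_2=0$ and $0<x_1<1$. Let $h=Q_1(E)$, so that $h/(1-h)\ge x_1/(R(1-x_1))$. The rule that chooses $a$ exactly when some report concerns $a$ has loss $\alpha(1-h)^N$. By the strict form of Bernoulli's inequality,
$$(1-h)^{-N}=\Big(1+\frac h{1-h}\Big)^N>1+\frac{Nx_1}{R(1-x_1)}\ge\frac1{1-x_1}.$$
Hence $B<\alpha(1-x_1)=L$. The case $x_1=1$, $0<x_2<1$ is symmetric.

(iii) Suppose $x_1=0<x_2$ or $x_1<1=x_2$. Then $L>\min\{\alpha,\beta\}\ge B$.

(iv) Suppose $\mathbf x=(1,1)$. Apply Theorem 1(a) to the event $\{\ell_a\ge\beta/\alpha\}$. By minimal informativeness,
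$$B\le\alpha F_{a,1}(\ell_a<\beta/\alpha)+\beta F_{a,2}(\ell_a\ge\beta/\alpha)<\beta=L.$$
The case $\mathbf x=(0,0)$ is symmetric.

Finally, (2.2) gives $\gamma\sum_t[L(\mathbf x(t))-B(\mathbf x(t))]\le L(\mathbf x(0))$, so the summands tend to zero. Since $L-B$ is continuous, it vanishes at every limit point of the trajectory. The only possible limit point is therefore $(1,0)$, and compactness gives convergence. $\square$

**Remark.** The proof is unchanged if $w$ depends on the choice as well as the payoff, as it might if one seller rewards referrals.

## 4. Severe bias

### 4.1. Lock-in

When $R>N$, a choice whose users are quiet can fail to reproduce itself. Suppose that its share $\varepsilon$ is small and the other choice's users are $R$ times as loud. Then only about $N\varepsilon/R<\varepsilon$ of the newcomers hear from any of its users. The next lemma makes this precise, allowing for newcomers who adopt it after hearing only about its rival. Write $W_{c,i}=\int w\,dF_{c,i}$.

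**Lemma 4.** *Fix $\alpha>\beta$, $N$, $R$, and $K>N$. For every sufficiently small $\varepsilon>0$ there is $\delta>0$ with the following property. If $W_{a,2}\ge KW_{b,2}$ and $\|F_{a,1}-F_{a,2}\|\le\delta$, then the system never leaves $[1-\varepsilon,1]^2$ once it is there.*

**Proof.** Let $y_i=1-\Phi_i$ be the fraction of newcomers choosing $b$. They choose $b$ only where $\alpha\,dQ_1^N\le\beta\,dQ_2^N$, so at every position
$$\alpha y_1\le\beta y_2.\tag{4.1}$$
It therefore suffices to show that $y_2\le\varepsilon$ when $\mathbf x\in[1-\varepsilon,1]^2$.

Take $\varepsilon<1/R$ small enough that $K(1-\varepsilon)>N$ and $\theta:=\alpha(1-R\varepsilon)^N/\beta>1$. Let $h_i$ be the probability that a report concerns $b$ in state $i$. Then
$$h_1\le R\varepsilon,\qquad h_2\le\frac{\varepsilon}{K(1-\varepsilon)}.$$
Let $g_i$ be the probability of choosing $b$ in state $i$, conditional on all $N$ reports concerning $a$. Optimality on these samples gives $\alpha(1-h_1)^Ng_1\le\beta(1-h_2)^Ng_2$, so $\theta g_1\le g_2$. Applying (2.3) to $F_{a,1}$ and $F_{a,2}$ gives $g_2\le g_1+2RN\delta$. Consequently
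$$y_2\le Nh_2+g_2\le\frac{N\varepsilon}{K(1-\varepsilon)}+\frac{2RN\theta}{\theta-1}\,\delta .$$
This is at most $\varepsilon$ when $\delta$ is small. $\square$

**Theorem 3.** *Fix any reporting rule with $R>N$, any $\gamma$, and any prior and mean payoffs with $\alpha>\beta$. For every $\varepsilon>0$ there are $\eta>0$ and payoff distributions with these means such that:*

(a) *both $\log\ell_a$ and $\log\ell_b$ are unbounded above and below, so payoffs are minimally informative;*

(b) *from every initial position with $|x_1(0)-x_2(0)|\le\eta$, the share of $b$ is eventually at most $\varepsilon$ in both states.*

**Proof.** Choose payoffs $s_a,s_b$ and a number $K$ with $w(s_a)/w(s_b)>K>N$. We may assume that $\varepsilon$ is small enough for Lemma 4.

Let $F_{c,i}$ put mass $1-\eta$ on $s_c$. Let the remaining mass follow a normal distribution with variance 1, centered so that $F_{c,i}$ has mean $v_{c,i}$. If a choice has different means in the two states, its two normal components have different centers, and (a) holds for it.

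If a choice has the same mean in both states, let $m$ be the common center. In state 1, replace its normal component by any distribution with mean $m$ and positive density whose log-ratio to the normal density is unbounded above and below. For example, a symmetric density about $m$ proportional to $|s-m|e^{-|s-m|}$ will do, as it is positive almost everywhere. This gives (a).

In all cases $\|F_{c,1}-F_{c,2}\|\le\eta$. Since $w$ is bounded, $W_{c,i}\to w(s_c)$ as $\eta\to0$. Lemma 4 thus applies for small $\eta$, and it remains to show that the system enters $[1-\varepsilon,1]^2$.

Let $d(t)=|x_1(t)-x_2(t)|$, so that $\|P_1-P_2\|\le d(t)+\eta$. By (2.3), $y_2-y_1\le2RN(d(t)+\eta)$. Together with (4.1), this gives
$$y_1\le y_2\le C\,(d(t)+\eta),\qquad C=\frac{2RN\alpha}{\alpha-\beta}.$$
By (2.1), $d(t+1)+\eta\le(1+C)(d(t)+\eta)$, so $d(t)+\eta\le2\eta(1+C)^t$. Using (2.1) again,
$$1-x_i(T)\le(1-\gamma)^T+2\eta C(1+C)^T.$$
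Choose $T$ to make the first term at most $\varepsilon/2$, and then $\eta$ to do the same for the second. $\square$

The distributions in this proof are chosen to handle every reporting rule at once. Lock-in also occurs with normal noise and a simple tendency to complain.

**Example.** Let $w(s)=R>N$ for $s<1$ and $w(s)=1$ otherwise. Payoffs equal their mean plus normal noise with variance $\sigma^2$. Let $q>1/2$ and
$$(v_{a,1},v_{b,1})=(d,\ d-2),\qquad (v_{a,2},v_{b,2})=(0,\ 2),$$
with $d>0$. Thus $a$ is a familiar and mediocre product, while $b$ is either poor or excellent.

Here $\alpha=2q>\beta$, and $W_{a,2}/W_{b,2}\to R$ as $\sigma\to0$. Fix a small $\sigma$, then a small $\varepsilon$, and then a small $d$. By Lemma 4, if $b$ starts with share at most $\varepsilon$ in both states, it never exceeds that share. When $b$ is excellent, its users have too little to complain about for it to spread.

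### 4.2. Local stability

BF suggest that oversampling low payoffs may make the efficient point unstable. The next result confirms this for $N=2$, and shows that bounded bias cannot have this effect for larger samples.

**Theorem 4.** (a) *If $N\ge3$, the efficient point is locally asymptotically stable for every $R$.*

(b) *Let $N=2$ and $q=1/2$, and let ties be broken by a fair coin. Suppose payoffs are 0 or 1, and that the better and worse choices pay 1 with probabilities $p$ and $p'$, where $0<p'<p<1$. Let $w(0)=R$ and $w(1)=1$. If $(R-1)^2(1-p)>1$, the efficient point is unstable.*

**Proof.** See Appendix A. $\square$

For every $R>2$, the condition in (b) holds when $p$ is small. With two reports, the threshold of Theorem 2 is therefore sharp even for local stability.

## 5. Related work

We first compare our results with BF, from whom we take the model and the use of average payoffs as a Lyapunov function. At $R=1$, Theorem 2 is a version of their Theorem 4 in which the signals are the sampled payoffs. Their Theorem 7 gives efficiency when the better choice is oversampled in each state. Theorem 2 restricts the size of the bias instead of its direction, so it covers the case in which the worse choice is oversampled. Theorem 3 is a worst-case statement over payoff distributions, and is consistent with their Theorem 7.

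The imitation argument is also the basis of the improvement principle of Acemoglu et al. (2011). The closest attempt to repair it under distorted observation is Zhao (2026), who studies sequential learning from garbled records, including selectively displayed purchases. His agents approximate imitation by correcting and averaging their observations. With unbounded private beliefs and weakly dependent garbling, learning follows if the records asymptotically separate the two unanimous histories. Our agents have a fixed number of reports, so the error in such an estimate need not vanish. Theorem 1 replaces approximation with exact dominance, and Theorem 2 allows bounded likelihood ratios.

Wolitzky (2018) finds persistent inefficiency when agents see others' outcomes but not their choices. Lévy et al. (2024) find it when sampling is proportional but the state changes. Acemoglu et al. (2022) study selection in reviews that arises from who decides to buy. In our model the state is fixed, both choices and outcomes are reported, and selection arises from who is heard.

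In statistics, Bayarri and DeGroot (1987) ask when a selected sample is more or less informative than an unrestricted one. Di Tillio et al. (2021) compare the highest observations from a presample with a random sample of the same size. These rankings depend on the family of distributions. Mu et al. (2021) characterize Blackwell dominance in large samples for generic bounded binary experiments. Theorem 1 gives the exact number of biased observations that replace one unbiased observation for all distributions, and we know of no earlier result of this form. The single-crossing step in its proof is in the spirit of Lehmann (1988) and of the local comparison of experiments in Torgersen (1991). The new ingredients are Lemmas 2 and 3.

## 6. Concluding remarks

In the two-state model with minimally informative payoffs and $N\ge2$, a single number determines whether a reporting rule is safe for all payoff distributions. Each newcomer must hear at least as many reports as the ratio of the highest propensity to talk to the lowest.

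It matters that the listener hears the experience that made the speaker talk. Take the environment of Theorem 4(b), with any $N$ and any $R>1$. Users of the worse choice are then on average $K>1$ times as loud as users of the better one. Suppose now that reports reveal only choices, and that each newcomer has a private symmetric binary signal with accuracy $\pi\in(1/2,K/(1+K))$.

Consider positions at which a share $\xi$ uses the better choice in each state. Newcomers' accuracy is continuous in $\xi$, and at $\xi=1/2$ it is at least $\pi>\xi$. At $\xi=K/(1+K)$ reports are uninformative, so their accuracy is $\pi<\xi$. Hence there is an inefficient steady state in between, however large $N$ is.

We have also assumed that the reporting rule is known and that there are two states. The path argument in Theorem 1 joins one pair of distributions, so it does not address uncertainty about initial popularity or about the bias itself.

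## Appendix A

**Proof of Lemma 2.** Expectations and covariances are taken under $P$ unless they involve $X'$ or $X''$.

*Step 1: an inequality for events.* For events $A$ and $H$, put
$$D'=1-\frac{P'(A)}u,\qquad D''=1-\frac{P''(H)}{1-u}.$$
We claim that
$$u(1-u)(1-D'D'')\ge\lambda\operatorname{Cov}(\psi,1_A)+\mu\operatorname{Cov}(1-\psi,1_H).\tag{A.1}$$
We also claim that the inequality is strict if $\psi=1_E$, $0<P(A)<1$, and $A$ differs from $E$ by a set of positive probability.

Define
$$r'=\frac{\mathbb E[\psi1_A]}u,\qquad r''=\frac{\mathbb E[(1-\psi)1_H]}{1-u},$$
both of which lie in $[0,1]$. Since $\psi-u\le(1-u)\psi$, and likewise for $1-\psi$,
$$\operatorname{Cov}(\psi,1_A)\le u(1-u)r',\qquad\operatorname{Cov}(1-\psi,1_H)\le u(1-u)r''.\tag{A.2}$$

If $D'D''\le0$, then (A.1) follows from (A.2). It is strict under the stated conditions, because
$$\operatorname{Cov}(1_E,1_A)=(1-u)P(A\cap E)-uP(A\setminus E)<u(1-u).$$

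If $D'$ and $D''$ are both negative, replace $(\psi,u,A,H)$ by $(1-\psi,1-u,A^c,H^c)$. This turns $D'$ into $-uD'/(1-u)$ and $D''$ into $-(1-u)D''/u$. It preserves both sides of (A.1) and the conditions for strictness.

We may therefore assume that $D',D''>0$. By (A.2), it suffices to show that
$$D'D''\le\lambda(1-r')+\mu(1-r''),\tag{A.3}$$
with strict inequality when $P(A)>0$. Put
$$m'=\frac{\mathbb E[z\psi1_A]}u\le r',\qquad m''=\frac{\mathbb E[z(1-\psi)1_H]}{1-u}\le r'',\qquad m=\min\{m',m''\}.$$
Then $\zeta:=\mathbb Ez\ge um'+(1-u)m''\ge m$. Using $1_A\ge\psi1_A$ and $1_H\ge(1-\psi)1_H$, we obtain
$$\begin{aligned}D'&\le1-\frac{r'-\mu m'}{1-\mu\zeta}\le1-\frac{r'-\mu m'}{1-\mu m},\\ D''&\le1-\frac{r''-\lambda m''}{1-\lambda\zeta}\le1-\frac{r''-\lambda m''}{1-\lambda m}.\end{aligned}\tag{A.4}$$

Suppose first that $m=m'$. Since $r''-\lambda m''\ge\mu r''$, these bounds give
$$D'\le\frac{1-r'}{1-\mu m},\qquad D''\le\frac{\lambda(1-m)+\mu(1-r'')}{1-\lambda m}.$$
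As $D'>0$, we have $m\le r'<1$. Also $(1-\mu m)(1-\lambda m)=1-m+\lambda\mu m^2$. Therefore
$$\begin{aligned}D'D''&\le\frac{(1-r')\,[\lambda(1-m)+\mu(1-r'')]}{1-m+\lambda\mu m^2}\\&\le\lambda(1-r')+\mu(1-r'')\frac{1-r'}{1-m}\ \le\ \lambda(1-r')+\mu(1-r'').\end{aligned}$$
If $m=m''$, exchange $(D',r',m',\lambda)$ with $(D'',r'',m'',\mu)$. This leaves (A.3) and (A.4) unchanged, so the same computation applies. This proves (A.3).

In either case, equality in (A.3) requires $m=0$ and equality throughout (A.4). Suppose this holds with $P(A)>0$. Then $D'<1$, so $r'-\mu m'>0$, and equality in the first line of (A.4) forces $\zeta=m=0$. Hence $m'=m''=0$, $D'=1-r'$ with $r'>0$, and $D''=1-r''>0$. But then
$$D'D''=(\lambda+\mu)(1-r')(1-r'')<\lambda(1-r')+\mu(1-r''),$$
a contradiction. This completes Step 1.

*Step 2: integration.* Let $k$ be a cutoff for $X'+X''$ as in (3.1). For real $y$, let $A_y=\{X>y\}$ and $H_y=\{X\le k-y\}$. We have
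$$(X'+X''-k)^+=\int1\{X'>y\}\,1\{X''>k-y\}\,dy,$$
$$(k-X'-X'')^+=\int1\{X'\le y\}\,1\{X''\le k-y\}\,dy.$$
By (3.1) and independence,
$$\kappa_u(X'+X'')=\int\big[(1-u)P'(A_y)+uP''(H_y)-P'(A_y)P''(H_y)\big]\,dy.$$
The integrand is the left side of (A.1) for the events $A_y$ and $H_y$.

Since $X=\int(1\{X>y\}-1\{0>y\})\,dy$ and $X$ is integrable, Fubini's theorem gives
$$\int\operatorname{Cov}(\psi,1_{A_y})\,dy=\int\operatorname{Cov}(1-\psi,1_{H_y})\,dy=\operatorname{Cov}(\psi,X).$$
Integrating (A.1), and using $\lambda+\mu=1$, proves the weak inequality.

If $X$ varies within $E$, there is an interval of values of $y$ for which $A_y$ splits $E$ or $E^c$ into two parts of positive probability. For $\psi=1_E$, inequality (A.1) is strict on that interval. This gives the strict inequality. $\square$

**Proof of Theorem 4.** (a) Let $e_1=1-x_1$ and $e_2=x_2$. In state $i$, a report concerns the worse choice with probability at most $Re_i$. Following the majority of the first three reports thus errs with probability at most $3R^2e_i^2$. Hence
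$$B\le3R^2(\alpha e_1^2+\beta e_2^2)\le\frac{3R^2L^2}{\min\{\alpha,\beta\}}.$$
On the neighborhood where $L\le\min\{\alpha,\beta\}/(6R^2)$, equation (2.2) shows that $L$ is multiplied by at most $1-\gamma/2$ in each period.

(b) By symmetry, the line $\mathbf x=(1-e,e)$ is invariant. On it, newcomers err in each state with probability $\frac12\int\min\{dQ_1^2,dQ_2^2\}$. Samples in which both reports concern the same choice contribute $O(e^2)$.

Let $f=(p,\,R(1-p))$ and $f'=(p',\,R(1-p'))$ be the weighted frequencies of the payoffs 1 and 0 for the better and worse choices. Put $W=p+R(1-p)$. Counting both orders of a mixed sample, the error probability is $eM/W^2+O(e^2)$, where
$$M=\sum_{s,s'}\min\{f(s)f'(s'),\,f'(s)f(s')\}=pp'+2Rp'(1-p)+R^2(1-p)(1-p').$$
Expanding gives
$$M-W^2=(p-p')\big[(R-1)^2(1-p)-1\big]>0.$$
By (2.1), there is $\rho>1$ such that $e(t+1)\ge\rho\,e(t)$ whenever $e(t)$ is positive and small enough. The efficient point is therefore unstable. $\square$
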